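# Undesirable goods in multidimensional screening: the aversion laws for which they never pay

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monopolist faces agents with linear utility. They have private tastes $\theta$ for $d$ qualities and private aversions to further qualities that cost nothing to produce. We fix a weakly continuous conditional law of aversion given taste, and we determine exactly when the undesirable qualities are useless for every distribution of tastes on a bounded open convex set of positive vectors.

With quadratic cost, one undesirable quality and $d\ge2$, this happens if and only if, at every quantile, the generalized Lorenz curve $L$ of aversion is concave and nonincreasing in $\theta$ and satisfies $\sqrt{|\theta|^2-\theta_{\min}^2}\,|\nabla_\theta L|\le L$. Positive correlation between taste and tolerance, which suffices for $d=1$, therefore no longer does. The classification extends to several undesirable qualities and to smooth, strictly convex, superlinear costs with zero marginal cost at the origin and interior efficient goods. For a seller of $d\ge 2$ costless indivisible items, the condition is independence. For $d=1$, it is monotonicity in the increasing convex order.

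**Keywords:** multidimensional screening, costly instruments, nonlinear pricing, optimal transport, bundling.

## 1. Introduction

Lachapelle & Santambrogio [9] added to the model of Rochet & Choné [12] a quality $y\ge0$, such as risk or discomfort, which is free to produce and which every consumer dislikes. An agent of type $(\theta,\alpha)$, with $\alpha\le0$, values the good $(x,y)$ at $\theta\cdot x+\alpha y$. They showed that $y$ is useless when $\theta$ and $\alpha$ are independent. They also built joint distributions for which it is profitable, relying for $d\ge2$ on Armstrong's exclusion theorem [1]. They pointed to the dependence between taste and aversion as the decisive factor, and regarded a general classification as difficult.

This paper identifies the dependence structures that rule out undesirable goods. Call a conditional law of $\alpha$ given $\theta$ *neutral* if the seller gains nothing from $y$, whatever the distribution of $\theta$. Independence is neutral, and we find all the other weakly continuous neutral laws.

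The main results since [9] concern scalar tastes. Yang [14] proved that, for $d=1$, costly instruments are useless when $\alpha$ increases with $\theta$ in the sense of first-order stochastic dominance. His theorem allows nonlinear and interdependent values, which we do not treat. Haghpanah & Hartline [7] proved that pure bundling is optimal when the relative values of smaller bundles increase, in the same sense, with the value of the grand bundle. Both papers contain partial converses. Exact conditions for optimality under every prior are known when the whole type is one-dimensional [7, 15]. In another direction, Gauthier & Laroque [6] characterize when a given deterministic optimum can be improved by a local randomization. We know of no earlier classification for multidimensional tastes, or for scalar tastes with a general random aversion.

Our answer uses one family of functions. Suppose that a given distribution $\nu$ of undesirable qualities must be shared among the agents of taste $\theta$, and let $\Lambda_\nu(\theta)$ be the least average disutility with which this can be done. When $y$ is scalar, these functions reduce to the Lorenz curve of aversion. Under the assumptions of Section 2, we prove the following.

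- For $d=1$, a law is neutral if and only if every $\Lambda_\nu(\theta)/\theta$ is nonincreasing (Theorem 4.1). This replaces first-order dominance by a weaker condition which is also necessary. It gives the exact prior-free form of the pure bundling theorem of [7].
- For $d\ge2$ and strictly convex costs, a law is neutral if and only if every $\Lambda_\nu$ is concave, is nonincreasing, and satisfies an explicit bound on its gradient (Theorem 5.1). This is our main result. Aversion that falls with taste is profitable for some prior as soon as it falls too fast or in a nonconcave way.
- For $d\ge2$ costless indivisible items, independence is the only neutral law (Theorem 5.3).

Whenever these conditions fail, undesirable goods are strictly profitable for some smooth positive density of tastes.

The gap between $d=1$ and $d\ge2$ comes from the classical problem. On the line, optimal qualities are distorted downwards only. In higher dimension, a chain of binding incentive constraints can wind around the efficient good, so that a type may be distorted in any direction. We determine exactly how far this can go, and this gives the constant in the gradient bound.

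Section 2 sets up the two problems. Section 3 proves a test from which all the necessary conditions follow. Sections 4 and 5 treat scalar and multidimensional tastes, and Section 6 concludes.

## 2. The two problems and the least disutility

**General setting.** Tastes $\theta$ lie in a nonempty bounded open convex set $\Omega\subset(0,\infty)^d$, and aversion parameters $\alpha$ lie in a compact set $A\subset\mathbb R^m_-$. A contract is a triple $(x,y,t)\in Q\times\mathbb R^m_+\times\mathbb R$. It gives the agent the utility $\theta\cdot x+\alpha\cdot y-t$ and the seller the *markup* $t-C(x)$. The null contract $(0,0,0)$ is always available. We write
$$S(\theta,x)=\theta\cdot x-C(x)$$
and consider two technologies.

**(RC)** $Q=\mathbb R^d_+$. The cost $C\in C^1(\mathbb R^d)$ is strictly convex and superlinear, with $C(0)=0$ and $\nabla C(0)=0$. For each $\theta\in\Omega$, the maximizer of $S(\theta,\cdot)$ on $Q$ is interior to $Q$.

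**(MG)** $Q=[0,1]^d$ and $C=0$. This is the multi-good monopolist, who sells lotteries over $d$ items.

The model of [9] is (RC) with $C(x)=\frac12|x|^2$ and $m=1$. In both cases $S(\theta,\cdot)$ has a unique maximizer $x^*(\theta)$ on $Q$, which is continuous in $\theta$. Subscripts will label agents and goods, not coordinates. The canonical basis is $\mathbf e_1,\dots,\mathbf e_d$, and $\theta_{\min}$ is the smallest coordinate of $\theta$.

**Neutral laws.** We fix a weakly continuous family $g=(g_\theta)_{\theta\in\Omega}$ of probability measures on $A$. A *prior* is a Borel probability measure $f$ on $\Omega$, and types then have the law $f(d\theta)g_\theta(d\alpha)$.

Let $V_R(f)$ be the supremum of the expected markup over Borel families of contracts that are incentive compatible (IC) and individually rational (IR). Let $V_D(f)$ be the value of the classical problem, in which $y=0$ and contracts depend on $\theta$ only. We say that $g$ is *neutral* if $V_R(f)=V_D(f)$ for every prior $f$.

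The choice of a class of priors is immaterial. The proof uses a standard discounting argument; see for instance [10].

**Lemma 2.1.** *The value $V_R(f)$ is the supremum of the profits of finite menus. If $g$ is not neutral, then $V_R>V_D$ for some finitely supported prior, and also for some prior whose density is smooth and positive on $\overline\Omega$.*

*Proof.* Take an IC and IR family of contracts. Let $M$ consist of the null contract and of the contracts of the family whose markup $\pi$ is nonnegative. Let $M_n\subset M$ be increasing finite sets that contain the null contract and have dense union. Offer $M_n$ with each price lowered by $\varepsilon\pi$, where $0<\varepsilon<1$.

Consider an agent whose original contract $\gamma$ is in $M$, and let $u$ be her utility at the old prices. For large $n$, any best choice $\gamma'$ satisfies
$$u(\gamma')+\varepsilon\pi(\gamma')\ge u(\gamma)+\varepsilon\pi(\gamma)-\varepsilon^2 .$$
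Since $u(\gamma')\le u(\gamma)$, we get $\pi(\gamma')\ge\pi(\gamma)-\varepsilon$. All agents now yield a nonnegative markup. By Fatou's lemma, $V_R(f)$ is the supremum of the profits of finite menus, even with ties broken against the seller. Under that rule the markup is a bounded lower semicontinuous function of the type. Hence $V_R$ is weakly lower semicontinuous.

By IR, the goods in $M$ satisfy $|x|\le R$, with $R$ depending only on $\Omega$ and the technology. In the classical problem, compare the new choice $\gamma'$ of a taste $\theta'$ with the old contract $\gamma$ of a taste $\theta$. The same computation gives $\pi(\gamma')\ge\pi(\gamma)-\varepsilon-2R|\theta-\theta'|/\varepsilon$. With $W_1$ the Wasserstein distance, it follows that
$$V_D(f')\ge(1-\varepsilon)\big(V_D(f)-\varepsilon-2RW_1(f,f')/\varepsilon\big).$$
So $V_D$ is weakly continuous and $\{V_R>V_D\}$ is open. Both classes of priors in the statement are dense. ∎

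**The least disutility.** Throughout, $\nu$ denotes a finitely supported probability measure on $\mathbb R^m_+$. Define
$$\Lambda_\nu(\theta)=\min\{\mathbb E[-\alpha\cdot y]:\ \alpha\sim g_\theta,\ y\sim\nu\}.$$
This function is nonnegative and continuous. Up to sign, it is the maximal correlation functional used in [5].

For a finite set $Y\subset\mathbb R^m_+$ and $\psi\in\mathbb R^Y$, put
$$\Phi(\theta,\psi)=\int\max_{y\in Y}\big(\psi(y)+\alpha\cdot y\big)\,dg_\theta(\alpha),\qquad \langle\psi,\nu\rangle=\int\psi\,d\nu .$$
For measures $\nu$ carried by $Y$, we have
$$\Lambda_\nu(\theta)=\max_\psi\{\langle\psi,\nu\rangle-\Phi(\theta,\psi)\},\qquad \Phi(\theta,\psi)=\max_\nu\{\langle\psi,\nu\rangle-\Lambda_\nu(\theta)\}.\tag{2.1}$$
The first identity is Kantorovich duality, with attainment, for a continuous cost on compact sets [13, Chapter 1]. The second follows from the definitions. We call a maximizer $\psi$ in the first identity a *potential* for $\nu$ at $\theta$. Under an optimal coupling, $y$ then maximizes $\psi(y)+\alpha\cdot y$ almost surely.

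When $m=1$, let $G_\theta^{-1}$ be the quantile function of $|\alpha|$ under $g_\theta$. The *generalized Lorenz curve* is
$$L(\theta,q)=\int_0^qG_\theta^{-1}(r)\,dr,\qquad 0\le q\le1 .$$
An optimal coupling gives the largest values of $y$ to the least averse agents, so
$$\Lambda_\nu(\theta)=\int_0^\infty L\big(\theta,\nu(\{y>r\})\big)\,dr.\tag{2.2}$$
Thus each $\Lambda_\nu$ is a finite nonnegative combination of the functions $L(\cdot,q)$. Conversely, $L(\cdot,q)=\Lambda_\nu$ for $\nu=(1-q)\delta_0+q\delta_1$.

All our sufficient conditions start from the next lemma. It adapts to dependent types the averaging argument of [9, Proposition 2.3].

**Lemma 2.2.** *Consider a finite menu and tastes $\theta_1,\dots,\theta_n$. Let $\pi_i$ be the average markup earned on the agents of taste $\theta_i$. There are $x_i\in Q$, $v_i\ge0$ and functions $\Lambda_i=\Lambda_{\nu_i}$ such that, for all $i,j$,*
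$$\pi_i\le S(\theta_i,x_i)-\Lambda_i(\theta_i)-v_i,\tag{2.3}$$
$$v_j\ge v_i+x_i\cdot(\theta_j-\theta_i)-\big(\Lambda_i(\theta_j)-\Lambda_i(\theta_i)\big).\tag{2.4}$$

*Proof.* Let $x_i,t_i,v_i$ be the average good, payment and utility of the agents of taste $\theta_i$, and let $\nu_i$ be the law of their $y$.

Share the contracts of these agents among the agents of taste $\theta_j$, in the same proportions, so that $(\alpha,y)$ is optimally coupled. By IC,
$$v_j\ge\theta_j\cdot x_i-t_i-\Lambda_i(\theta_j).$$
For $j=i$ the reverse inequality holds by the definition of $\Lambda_i$, so there is equality. Subtracting gives (2.4). Jensen's inequality gives $\pi_i\le t_i-C(x_i)$, which is (2.3). ∎

## 3. A test for the use of undesirable qualities

For $x\in Q$, let $\partial C(x)$ be the set of vectors $c$ such that $x$ maximizes $c\cdot x'-C(x')$ over $x'\in Q$. It contains $\nabla C(x)$, and
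$$S(\theta,x')-S(\theta,x)\le(\theta-c)\cdot(x'-x)\qquad\text{for }c\in\partial C(x),\ x'\in Q.\tag{3.1}$$
If $c\in\partial C(x)$ and $x\pm e\in Q$, then $c\cdot e=\nabla C(x)\cdot e$.

A *descent at $\theta$* is a sequence $x_0,\dots,x_N$ in $Q$, with $N\ge1$ and $x_N=0$, together with a vector $c_0\in\partial C(x_0)$, such that
$$(x_k-x_{k+1})\cdot z_k>0\qquad(0\le k<N).\tag{3.2}$$
Here $c_k=\nabla C(x_k)$ for $k\ge1$, and $z_k=\theta-c_k$. By (3.1), $S(\theta,x_k)$ is strictly decreasing in $k$.

**Proposition 3.1.** *Assume (RC) or (MG), let $g$ be neutral, and fix a descent at $\theta\in\Omega$. There is $r_0>0$ with the following property. Let $(\theta_a)_{a\in J}$ be one or two points of $\Omega$, within distance $r_0$ of $\theta$, whose mean is $\theta+sz_0$ for some $s>0$. Put $x_a=x^*(\theta_a)$ and suppose that:*

*(a) $(x_0-x_1)\cdot(\theta_a-\theta)>0$ for all $a\in J$;*

*(b) $(x_a-x_0)\cdot(\theta_a-\theta)>0$ for all $a\in J$, and $(x_a-x_0)\cdot(\theta_a-\theta_b)>0$ for distinct $a,b\in J$;*

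*(c) there is a linear subspace $W$ such that $x_0+\xi\in Q$ for all small $\xi\in W$, and $\xi\mapsto(\xi\cdot(\theta_a-\theta))_{a\in J}$ maps $W$ onto $\mathbb R^J$.*

*Then, for every $\nu$,*
$$\frac1{|J|}\sum_{a\in J}\Lambda_\nu(\theta_a)\le(1+s)\Lambda_\nu(\theta).\tag{3.3}$$

We shall build a prior under which the taste $\theta$ receives $x_0$ and the tastes $\theta_a$ are tempted to imitate it. Attaching undesirable qualities to $x_0$ deters the imitators, which accounts for the left side of (3.3). The right side accounts for the compensation that has to be paid.

Optimality is certified by a flow of multipliers, as in [4]. The use of widely separated scales is borrowed from the constructions of [3, 8].

*Proof.* **Trees.** Consider a finite rooted tree, and write $i'$ for the parent of a node $i$. Each node carries a taste $\theta_i\in\Omega$, a good $x_i\in Q$, a vector $c_i\in\partial C(x_i)$ and a mass $f_i>0$. The root $o$ has $x_o=0$. Let $\lambda_i$ be the total mass of $i$ and its descendants. Define affine functions by
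$$\ell_o=0,\qquad \ell_i(\vartheta)=\ell_{i'}(\vartheta)+(x_i-x_{i'})\cdot(\vartheta-\theta_i).$$
Call the tree *admissible* if, for every node $i$,
$$f_i(\theta_i-c_i)=\sum_{j:\,j'=i}\lambda_j(\theta_j-\theta_i),\tag{3.4}$$
$$\ell_i(\theta_i)>\ell_k(\theta_i)\qquad\text{for every node }k\text{ other than }i\text{ and }i'.\tag{3.5}$$
Condition (3.5) forces the tastes to be distinct.

Sell $x_i$ at the price that gives taste $\vartheta$ the utility $\ell_i(\vartheta)$. By (3.5), this menu is IC and IR. We claim that it solves the classical problem for $f=\sum f_i\delta_{\theta_i}$; the normalization of $f$ plays no role.

Take any IC and IR goods $\tilde x_i$ and utilities $\tilde v_i$. By (3.4),
$$\sum_if_i\tilde v_i=\lambda_o\tilde v_o+\sum_{j\ne o}\lambda_j(\tilde v_j-\tilde v_{j'})\ge\sum_{j\ne o}\lambda_j\,\tilde x_{j'}\cdot(\theta_j-\theta_{j'})=\sum_if_i\,\tilde x_i\cdot(\theta_i-c_i).$$
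Their profit is therefore at most
$$\sum_i f_i\big(c_i\cdot\tilde x_i-C(\tilde x_i)\big)\le\sum_i f_i\big(c_i\cdot x_i-C(x_i)\big).$$
Our menu gives equality throughout, which proves the claim.

**A tree built on the descent.** Start with the chain $0\to1\to\dots\to N$, rooted at $N$ and carrying the pairs $(x_k,c_k)$ of the descent. For small $\tau>0$, put $s_k=\tau^{N+1-k}$ and define the tastes by
$$\theta_0=\theta,\qquad\theta_{k-1}=\theta_k+s_k(\theta_k-c_k).$$
As $\tau\to0$, they tend to $\theta$, and $\theta_j-\theta_k=s_k(z_k+o(1))$ for $j<k$. Telescoping gives
$$\ell_k(\theta_k)-\ell_j(\theta_k)=s_k\big((x_j-x_k)\cdot z_k+o(1)\big)\qquad(j<k),$$
$$\ell_j(\theta_j)-\ell_k(\theta_j)=s_{k-1}\big((x_{k-1}-x_k)\cdot z_{k-1}+o(1)\big)\qquad(j+2\le k).$$
The first leading coefficient is positive by (3.1), and the second by (3.2). Let $\ell_*(\vartheta)=\ell_0(\vartheta)+(x^*(\theta)-x_0)\cdot(\vartheta-\theta)$. In the same way,
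$$\ell_k(\theta_k)-\ell_*(\theta_k)=s_k\big((x^*(\theta)-x_k)\cdot z_k+o(1)\big)\qquad(k\ge1),$$
again with a positive leading coefficient. Fix $\tau$ so small that all these differences are positive and all the tastes are in $\Omega$.

Now attach the leaves $a\in J$ to node $0$, with $c_a=\theta_a$. If $r_0$ is small, continuity gives $\ell_a(\theta_a)=\ell_0(\theta_a)>\ell_k(\theta_a)$ for $k\ge2$. It also gives $\ell_k(\theta_k)>\ell_a(\theta_k)$ for $k\ge1$, since $\ell_a$ is close to $\ell_*$. The remaining cases of (3.5) are
$$\ell_a(\theta_a)>\ell_1(\theta_a),\qquad\ell_0(\theta)>\ell_a(\theta),\qquad\ell_b(\theta_b)>\ell_a(\theta_b),$$
and these are exactly (a) and (b). Finally, (3.4) holds with $f_a=1/|J|$, $f_0=s$ and $f_k=s_k\lambda_{k-1}$. So the tree is admissible. From now on we mark its data with bars.

**Subdividing the upper edges.** We need room to switch the undesirable qualities on and off gradually. Fix an integer $n\ge1$. For each $i\in J\cup\{0\}$, replace the edge $i\to i'$ by a chain
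$$i=i_0\to i_1\to\dots\to i_n\to i_{n+1}=i'.$$
For $1\le k\le n$ and small $\eta>0$, set
$$x_{i_k}=\bar x_i+\tfrac k{n+1}(\bar x_{i'}-\bar x_i),\qquad c_{i_k}=\nabla C(x_{i_k}),\qquad s_{i_k}=\eta .$$
Keep node $0$ at $\theta$, and place each $a_n$ at $\bar\theta_a$. Every node $k$ other than $0$ and the leaves has a single child $j$, and we impose
$$\theta_j=\theta_k+s_k(\theta_k-c_k),\qquad f_k=s_k\lambda_j .$$
This determines all the tastes. Each leaf keeps the mass $1/|J|$ and receives $x_a=x^*(\theta_a)$ and $c_a=\theta_a$ at its new taste. Node $0$ gets the mass $s(1+\eta)^n$. Then (3.4) holds.

We check (3.5) for small $\eta$. As $\eta\to0$, the old nodes recover their old data. For $1\le k\le n$, the taste $\theta_{i_k}$ tends to $\bar\theta_i$, and $\ell_{i_k}$ tends to a strict convex combination of $\bar\ell_i$ and $\bar\ell_{i'}$. At $\bar\theta_i$, the only limit functions that attain the maximum are thus those of $i$, of $i'$, and of the nodes inserted between them. It remains to compare these nodes with one another.

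For $i\in J\cup\{0\}$ we have $S(\bar\theta_i,\bar x_{i'})<S(\bar\theta_i,\bar x_i)$. For $i=0$ this comes from the descent, and for a leaf it comes from the uniqueness of $x^*$. By concavity, the same inequality holds with $x_{i_l}$ in place of $\bar x_{i'}$. So (3.1) gives $(\bar x_i-\bar x_{i'})\cdot(\bar\theta_i-c_{i_l})>0$ for $1\le l\le n$. For small $\eta$, therefore,
$$(x_{i_k}-x_{i_{k+1}})\cdot(\theta_{i_{l-1}}-\theta_{i_l})>0\qquad(0\le k\le n,\ 1\le l\le n).\tag{3.6}$$
Hence, for $0\le l\le n$, the number $(\ell_{i_k}-\ell_{i_{k+1}})(\theta_{i_l})$ has the sign of $k-l$. This gives (3.5), and the new tree is admissible.

**Adding the undesirable qualities.** Let $Y=\{0\}\cup\operatorname{supp}\nu$, so that $\Phi(\cdot,0)=0$. Let $\psi^0$ and $\psi^a$ be potentials for $\nu$ at $\theta$ and at $\bar\theta_a$. For $0\le k\le n$, put
$$\psi_{a_k}=\tfrac kn\psi^a,\qquad\psi_{0_k}=\big(1-\tfrac kn\big)\psi^0,$$
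and put $\psi_i=0$ at the nodes $1,\dots,N$.

For each node $i$ and each $y\in Y$, choose a vector $\xi_i(y)$ such that
$$\xi_i(y)\cdot(\theta_j-\theta_i)=\psi_j(y)-\psi_i(y)\qquad\text{for every child }j\text{ of }i.\tag{3.7}$$
At node $0$ we take it in $W$, using (c). At an inserted node we take it parallel to the subdivided segment of goods, using (3.6). Elsewhere we take it to be zero. In each case $x_i\pm\varepsilon\xi_i(y)\in Q$ for small $\varepsilon>0$.

The contract $(i,y)$ offers the good $(x_i+\varepsilon\xi_i(y),\varepsilon y)$, priced so that type $(\vartheta,\alpha)$ obtains
$$\ell_i(\vartheta)+\varepsilon\big[\xi_i(y)\cdot(\vartheta-\theta_i)+\psi_i(y)+\alpha\cdot y\big].$$
The contract $(N,0)$ is the null contract. By (3.7), type $(\theta_i,\alpha)$ is indifferent between $(i,y)$ and $(i',y)$. By (3.5) and the compactness of $A$, she finds the contracts of all other nodes worse when $\varepsilon$ is small. So it is optimal for her to take $(i,y)$ with $y$ maximizing $\psi_i(y)+\alpha\cdot y$.

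Let $\nu_i$ be the law of this choice. We select $y=0$ at the root, and we use an optimal coupling at node $0$, so that $\nu_0=\nu$. That coupling may split agents of one type among several best contracts. This is harmless, since breaking ties in the seller's favor does at least as well.

**The first variation.** The markup of $(i,y)$ is $S(\theta_i,x_i+\varepsilon\xi_i(y))-\ell_i(\theta_i)-\varepsilon\psi_i(y)$. Its derivative at $\varepsilon=0$ is $(\theta_i-c_i)\cdot\xi_i(y)-\psi_i(y)$. By (3.4) and (3.7), the total profit is $V_D(f)+\varepsilon\Delta+o(\varepsilon)$, where
$$\Delta=\sum_i\Big\langle\sum_{j:\,j'=i}\lambda_j\psi_j-\lambda_i\psi_i,\ \nu_i\Big\rangle .$$
Neutrality gives $\Delta\le0$.

Let $\eta\to0$ with $n$ fixed. Then $\lambda_{a_k}\to1/|J|$ and $\lambda_{0_k}\to1+s$ for $0\le k\le n$. Node $0$ contributes
$$\frac1{|J|}\sum_a\langle\psi^a,\nu\rangle-(1+s)\langle\psi^0,\nu\rangle+o(1).$$
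For the inserted nodes we use
$$\langle\chi,\nu_i\rangle\ge\Phi(\theta_i,\psi_i)-\Phi(\theta_i,\psi_i-\chi)\qquad(\chi\in\mathbb R^Y),$$
which holds because $\nu_i$ is the law of a maximizer. The resulting sums telescope. The nodes $a_1,\dots,a_n$ contribute at least
$$\frac1{|J|}\Big[\Phi\big(\bar\theta_a,\tfrac1n\psi^a\big)-\Phi\big(\bar\theta_a,(1+\tfrac1n)\psi^a\big)\Big]+o(1),$$
and the nodes $0_1,\dots,0_n$ contribute at least
$$(1+s)\Big[\Phi\big(\theta,(1-\tfrac1n)\psi^0\big)-\Phi\big(\theta,-\tfrac1n\psi^0\big)\Big]+o(1).$$
The other nodes contribute nothing. Letting $\eta\to0$ and then $n\to\infty$, we obtain
$$0\ge\frac1{|J|}\sum_a\big[\langle\psi^a,\nu\rangle-\Phi(\bar\theta_a,\psi^a)\big]-(1+s)\big[\langle\psi^0,\nu\rangle-\Phi(\theta,\psi^0)\big].$$
By (2.1), this is (3.3). ∎

**Corollary 3.2.** *Let $g$ be neutral and fix a descent at $\theta$. If some vector $e$ satisfies $x_0\pm e\in Q$ and $e\cdot z_0\ne0$, then for every $\nu$ and all small $s>0$,*
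$$\Lambda_\nu(\theta+sz_0)\le(1+s)\Lambda_\nu(\theta).$$

*Proof.* Use the single point $\theta_a=\theta+sz_0$. Condition (a) is (3.2), and (c) holds with $W=\mathbb Re$. The derivative of $S(\theta,\cdot)$ at $x_0$ along $e$ is $e\cdot z_0\neq0$, so $x_0\ne x^*(\theta)$. By (3.1), $(x^*(\theta)-x_0)\cdot z_0>0$. Continuity of $x^*$ then gives (b). ∎

## 4. When the principal never uses undesirable qualities: the 1D case

A family of laws on $\mathbb R^m$ is nondecreasing in the *increasing convex order* if the integral of every convex, coordinatewise nondecreasing function is nondecreasing along the family.

**Theorem 4.1.** *Let $d=1$, assume (RC) or (MG), and let $g$ be weakly continuous. The following are equivalent:*

*(i) $g$ is neutral;*

*(ii) $\Lambda_\nu(\theta)/\theta$ is nonincreasing on $\Omega$ for every $\nu$;*

*(iii) the law of $\alpha/\theta$ under $g_\theta$ is nondecreasing in $\theta$ for the increasing convex order.*

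For $m=1$, the condition says that $L(\theta,q)/\theta$ is nonincreasing for each $q$. Aversion may thus grow with taste, provided that the mean aversion of the most tolerant fraction $q$ grows at most proportionally.

When $\alpha$ is a function of $\theta$, this is the ratio condition familiar from [7, 15]. The last part of the proof is a linear version of Yang's downward sufficiency theorem [14].

*Proof.* **(ii) ⇔ (iii).** The number $\Lambda_\nu(\theta)/\theta$ is the least disutility for the law of $\alpha/\theta$. Apply (2.1) to that law. Every convex nondecreasing function is a locally uniform limit of functions $\max_{y\in Y}(\psi(y)+\alpha\cdot y)$, and the equivalence follows.

**(i) ⇒ (ii).** Fix $x_0$ interior to $Q$, and let $c_0=C'(x_0)$. At every $\theta>c_0$, the sequence $x_0,0$ is a descent. By Corollary 3.2, the continuous function $\Lambda_\nu(\theta)/(\theta-c_0)$ does not exceed its value at $\theta$ on a right neighborhood of $\theta$. It is therefore nonincreasing on $\Omega\cap(c_0,\infty)$. Let $x_0\to0$, so that $c_0\to0$.

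**(ii) ⇒ (i).** By Lemma 2.1, it suffices to consider a finite menu and tastes $\theta_1<\dots<\theta_n$. Take the data of Lemma 2.2, and put $\tilde x_i=x_i-\Lambda_i(\theta_i)/\theta_i$. By (2.3), (2.4) and (ii),
$$\pi_i\le\theta_i\tilde x_i-C(x_i)-v_i,\qquad v_j\ge v_i+\tilde x_i(\theta_j-\theta_i)\quad(j>i).$$
Define
$$X_j=\max\Big\{0,\ \max_{i\le j}\min\big(\tilde x_i,x^*(\theta_i)\big)\Big\},\qquad u_j=\sum_{i<j}X_i(\theta_{i+1}-\theta_i).$$
Since $X_j$ is nondecreasing, the goods $X_j$ and the utilities $u_j$ form an IC and IR classical menu.

We have $0\le X_j\le x^*(\theta_j)$, and $S(\theta_j,\cdot)$ is nonnegative and nondecreasing on this interval. If $\tilde x_j>0$, it follows that
$$S(\theta_j,X_j)\ge S(\theta_j,\tilde x_j)\ge\theta_j\tilde x_j-C(x_j).$$
If $\tilde x_j\le0$, the last quantity is nonpositive, so it is again at most $S(\theta_j,X_j)$.

Next, $u_j\le v_j$ by induction. This is clear if $j=1$ or $X_{j-1}=0$. Otherwise $X_{j-1}\le\tilde x_i$ for some $i<j$, and
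$$u_j\le u_i+X_{j-1}(\theta_j-\theta_i)\le v_i+\tilde x_i(\theta_j-\theta_i)\le v_j .$$
So the classical menu earns at least $\pi_j$ on each taste $\theta_j$. ∎

As Yang observed [14], removing items from a bundle can be viewed as an undesirable quality. This leads to an exact version of the theorem of Haghpanah & Hartline [7].

**Corollary 4.2.** *A seller with zero costs offers lotteries over the bundles of a finite set of items. The buyer values the grand bundle at $\theta\in\Omega\subset\mathbb R$, and every other nonempty bundle $b$ at $r_b\theta$, where $r_b\in[0,1]$. Fix a weakly continuous conditional law of $r=(r_b)$ given $\theta$. A posted price for the grand bundle is optimal for every prior if and only if this law is nondecreasing in $\theta$ for the increasing convex order.*

*Proof.* Let $x$ be the probability of receiving a nonempty bundle, let $y_b$ be the probability of receiving $b$, and put $\alpha_b=(r_b-1)\theta$. This is the extended problem under (MG), with $d=1$ and the extra constraint $\sum_by_b\le x$. For a single costless item, the classical value is attained by a posted price [11]. Dropping the extra constraint and applying Theorem 4.1 gives sufficiency.

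For necessity, use the descent $\frac12,0$. In the menus of Section 3, the root is assigned $y=0$, every other node has $x_i>0$, and all undesirable qualities are $O(\varepsilon)$. The assigned contracts thus satisfy the extra constraint for small $\varepsilon$, and the proof of (i) ⇒ (ii) applies unchanged. ∎

## 5. The multidimensional case

Under (RC), write $z(\theta,x)=\theta-\nabla C(x)$ and define
$$\mu(\theta)=\min_{1\le k\le d}\ \max_{r\ge0}S(\theta,r\mathbf e_k),$$
$$E(\theta)=\{x\in Q:\ S(\theta,x)>\mu(\theta)\ \text{ or }\ x\cdot z(\theta,x)>0\}.$$
Thus $\mu(\theta)$ is the surplus that the least valuable quality can generate alone. Up to closure, $E(\theta)$ will turn out to be the set of goods that taste $\theta$ can receive in the classical problem (Remark 5.6).

**Theorem 5.1.** *Let $d\ge2$, assume (RC), and let $g$ be weakly continuous. Then $g$ is neutral if and only if, for every $\nu$:*

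*(i) $\Lambda_\nu$ is concave on $\Omega$;*

*(ii) $\Lambda_\nu$ is nonincreasing in each coordinate;*

*(iii) at every point $\theta$ where $\Lambda_\nu$ is differentiable,*
$$z(\theta,x)\cdot\nabla\Lambda_\nu(\theta)\le\Lambda_\nu(\theta)\qquad\text{for all }x\in E(\theta).$$

*When $C(x)=\frac12|x|^2$, the inequality in (iii) may be replaced by*
$$\sqrt{|\theta|^2-\theta_{\min}^2}\;|\nabla\Lambda_\nu(\theta)|\le\Lambda_\nu(\theta).\tag{5.1}$$

The conditions are preserved by nonnegative combinations. So (2.2) and Lemma 2.1 give the answer for the model of [9].

**Corollary 5.2.** *Let $d\ge2$, $m=1$ and $C(x)=\frac12|x|^2$. A weakly continuous law $g$ is neutral if and only if, for every $q\in[0,1]$, the function $L(\cdot,q)$ is concave, is nonincreasing in each coordinate, and satisfies (5.1) wherever it is differentiable. Otherwise, undesirable goods strictly raise profit for some smooth positive density of tastes.*

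For two examples, let $\Omega=(1,2)^2$, let $|\theta|_1$ be the sum of the coordinates, and let $U$ be uniform on $[0,1]$ and independent of $\theta$.

- The law $|\alpha|=U/|\theta|_1$ is not neutral, because concavity fails.
- The law $|\alpha|=U\,(K-|\theta|_1)$, with $K\ge4$, is neutral exactly when $K\ge4+2\sqrt2$.

In both examples, $\alpha$ increases with each coordinate of $\theta$ in the sense of first-order dominance. The theorem of [14] therefore does not extend to multidimensional tastes.

In two natural settings, the independence result of [9] has an exact converse.

**Theorem 5.3.** *Let $d\ge2$ and let $g$ be weakly continuous.*

*(a) Under (MG), $g$ is neutral if and only if $g_\theta$ does not depend on $\theta$.*

*(b) Under (RC) with quadratic cost, suppose that $g$ is defined on all of $(0,\infty)^d$. Then it is neutral on every bounded open convex subset if and only if $g_\theta$ does not depend on $\theta$.*

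The proof of Theorem 5.1 rests on two lemmas about the classical problem under (RC). When $\theta$ is fixed, we omit it from $S$, $z$, $\mu$, $E$ and $x^*$. The first lemma shows that a descent can go around the efficient good.

**Lemma 5.4.** *Let $d\ge2$. Every $x\in E\cap\operatorname{int}Q$ other than $x^*$ is the first term of a descent with $c_0=\nabla C(x)$.*

*Proof.* If $x\cdot z(x)>0$, then $x,0$ is a descent. So we may assume $x\cdot z(x)\le 0$, in which case $S(x)>\mu$.

Suppose first that $x\cdot z(x)<0$. Choose $b=\kappa x$ with $0<\kappa<1$ and $S(b)>S(x)$, and choose $k$ such that $S\le\mu$ on $\mathbb R_+\mathbf e_k$. For $\tau\in[0,\pi]$, put
$$\omega(\tau)=x\cos\tau+\mathbf e_k\sin\tau .$$
This vector is nonzero because $x$ is interior and $d\ge2$. Let $\sigma:[0,\pi]\to(\mu,S(x)]$ be affine and strictly decreasing, with $\sigma(0)=S(x)$.

The concave function $r\mapsto S(b+r\omega(\tau))$ starts above $\sigma(\tau)$ and tends to $-\infty$. It takes the value $\sigma(\tau)$ at a unique $r(\tau)>0$, where its derivative is negative. By the implicit function theorem, $\gamma(\tau)=b+r(\tau)\omega(\tau)$ is a $C^1$ curve, and $\gamma(0)=x$.

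We have $S>\mu$ on the segment $[b,\gamma(\tau)]$, so this segment does not meet $\mathbb R_+\mathbf e_k$. Hence $\kappa+r(\tau)\cos\tau>0$, and $\gamma(\tau)\in Q$. In particular, $\gamma(\pi)$ lies strictly between $0$ and $b$. Since $S(\gamma(\pi))<S(b)$, inequality (3.1) gives $\gamma(\pi)\cdot z(\gamma(\pi))>0$.

Finally, $z(\gamma)\cdot\gamma'=\sigma'$ is a negative constant. The values of $\gamma$ on a fine partition of $[0,\pi]$, followed by $0$, therefore form a descent.

Suppose now that $x\cdot z(x)=0$. Since $x\ne x^*$, we have $z(x)\ne0$. The interior points $x'$ with $S(x')>\mu$ and $(x-x')\cdot z(x)>0$ thus form a nonempty open set. By strict concavity along rays, this set contains a point with $x'\cdot z(x')\ne0$. That point starts a descent, and we put $x$ in front of it. ∎

The second lemma says that the seller can fill the valleys of her markup function at no loss. For a continuous function $P$ on $Q$, let
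$$\widehat P(x)=\inf_\gamma\ \max_\gamma P,$$
where $\gamma$ ranges over the continuous paths in $Q$ from $0$ to $x$.

**Lemma 5.5.** *Let $T$ be a continuous convex tariff on $Q$ with $T(0)=0$, and put $P=T-C$. Suppose that $x$ is a best choice of taste $\theta$ under $T$. Under the tariff $C+\widehat P$, which also vanishes at $0$, this taste has a best choice with markup $\widehat P(x)$.*

*Proof.* Clearly $\widehat P\ge\max(P,0)$ and $\widehat P(0)=0$. Concatenating paths gives
$$\widehat P(\xi')\le\max\big\{\widehat P(\xi),\ \max\nolimits_{[\xi,\xi']}P\big\}\qquad(\xi,\xi'\in Q).$$
Used in both directions, this inequality shows that $\widehat P$ is continuous, and that it is locally constant on $\{\widehat P>P\}$.

Let $u=S-P$ and $\hat u=S-\widehat P$ be the old and new utilities. Since $\hat u\le S$ and $C$ is superlinear, $\hat u$ has a maximizer $x''$. The function $u$ is concave and maximal at $x$, so
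$$u\ge u(x'')\ge\hat u(x'')\qquad\text{on }[x,x''].$$
If $\widehat P>P$ on the whole segment, then $\widehat P(x'')=\widehat P(x)$ and we are done. Otherwise, let $x'$ be the first point of the segment, starting from $x$, at which $\widehat P=P$. Then $\widehat P(x')=\widehat P(x)$ and $\hat u(x')=u(x')\ge\hat u(x'')$. So $x'$ is the required choice. ∎

*Proof of Theorem 5.1.* In the first two steps we assume that $g$ is neutral, and we write $\Lambda=\Lambda_\nu$.

**Necessity of concavity.** Fix $\theta\in\Omega$ and a unit vector $e$, and choose a unit vector $e'\perp e$. Put
$$x_0=x^*-\delta e',\qquad x_1=x^*-2\delta e'.$$
Since $x^*$ is interior and $d\ge2$, we have $S(x^*)>\mu$. For small $\delta>0$, Lemma 5.4 therefore gives a descent starting at $x_1$. With $z_0=z(x_0)$, inequality (3.1) gives $e'\cdot z_0>0$. We may thus put $x_0$ in front of this descent.

Apply Proposition 3.1 to the two points $\theta_\pm=\theta+sz_0\pm re$, where $r>0$ is small and then $s>0$ is small.

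- Condition (a) reads $s\delta\,e'\cdot z_0>0$.
- Condition (c) holds with $W=\mathbb R^d$, because $x_0$ is interior and $z_0$ is not parallel to $e$.
- For (b), the identity $\nabla C(x^*(\vartheta))=\vartheta$ and strict convexity give
$$\big(x^*(\theta\pm re)-x_0\big)\cdot(\pm re)=\big(x^*(\theta\pm re)-x^*(\theta)\big)\cdot(\pm re)>0 .$$
So both inequalities in (b) hold at $s=0$, and hence for small $s$.

Letting $s\to0$ in (3.3), we get
$$\Lambda(\theta+re)+\Lambda(\theta-re)\le2\Lambda(\theta)\qquad\text{for all small }r .$$
If the continuous function $\Lambda$ were not concave, then on some segment $\Lambda$ minus a strictly convex quadratic would have an interior minimum. The inequality above would fail at that point. This proves (i).

**Necessity of the first-order conditions.** Let $\Lambda$ be differentiable at $\theta$. Lemma 5.4 and Corollary 3.2 give $z(x)\cdot\nabla\Lambda(\theta)\le\Lambda(\theta)$ for all $x\in E\cap\operatorname{int}Q$ other than $x^*$. Since $E$ is relatively open in $Q$, these points are dense in $E$. This proves (iii).

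For (ii), fix $k$ and choose $l\ne k$. For small $\delta>0$ and any $K>0$, put
$$x_0=\delta\mathbf e_l,\qquad c_0=\nabla C(x_0)-K\mathbf e_k\in\partial C(x_0).$$
Then $x_0\cdot z_0=x_0\cdot z(x_0)>0$, so $x_0,0$ is a descent. Corollary 3.2, with $e=x_0$, gives
$$\big(z(x_0)+K\mathbf e_k\big)\cdot\nabla\Lambda(\theta)\le\Lambda(\theta).$$
Letting $K\to\infty$, we get $\mathbf e_k\cdot\nabla\Lambda(\theta)\le0$. A concave function is locally Lipschitz, so (ii) follows.

**A barrier.** We turn to sufficiency. Fix $\theta$, let $r_k>0$ maximize $r\mapsto S(r\mathbf e_k)$, and put
$$H(\xi)=\sum_k\frac{\xi\cdot\mathbf e_k}{r_k}.$$
By concavity, $S\ge\mu$ on the simplex $Q\cap\{H=1\}$. Every path in $Q$ from $0$ to $\{H\ge1\}$ meets this simplex, so
$$\widehat S\ge\mu\quad\text{on }Q\cap\{H\ge1\}.\tag{5.2}$$
Moreover,
$$H(\xi)\ge1\quad\text{for every }\xi\in Q\setminus E\text{ with }\xi\ne0.\tag{5.3}$$
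Indeed, such a point satisfies $\xi\cdot z(\xi)\le0$. If $H(\xi)<1$, strict concavity would give $S(\xi/H(\xi))<S(\xi)\le\mu$, although $\xi/H(\xi)$ lies on the simplex.

**Trading undesirable qualities for ordinary ones.** Let $p\in\mathbb R^d_-$ and $\beta\ge0$ satisfy $z(\xi)\cdot p\le\beta$ for all $\xi\in E$. We claim that
$$\widehat S(x-p)\ge S(x)-\beta\qquad\text{for all }x\in Q.\tag{5.4}$$
For $x=0$ this holds because $\widehat S\ge0$. For $x\ne0$, follow the segment $x-\tau p$, $0\le\tau\le1$, which stays in $Q\setminus\{0\}$. While it remains in $E$, the derivative of $S$ along it is at least $-\beta$. If it never leaves $E$, then (5.4) follows from $\widehat S\ge S$.

Otherwise, let $\xi$ be its first point outside $E$. Then $S(x)-\beta\le S(\xi)\le\mu$. By (5.3), $H(x-p)\ge H(\xi)\ge1$. So (5.2) gives $\widehat S(x-p)\ge\mu$, which proves the claim.

**Sufficiency.** Assume (i)–(iii). By Lemma 2.1, it suffices to consider a finite menu and finitely many tastes $\theta_i$. Take the data of Lemma 2.2.

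Let $p_i$ be a limit of gradients of $\Lambda_i$ at points of differentiability tending to $\theta_i$. It is a supergradient of $\Lambda_i$ at $\theta_i$, and it lies in $\mathbb R^d_-$. Since $\mu$ is continuous, each $\xi\in E(\theta_i)$ belongs to $E(\vartheta)$ for $\vartheta$ near $\theta_i$. Passing to the limit in (iii) gives
$$z(\theta_i,\xi)\cdot p_i\le\Lambda_i(\theta_i)\qquad\text{for all }\xi\in E(\theta_i).$$

Put $\tilde x_i=x_i-p_i\in Q$. By (2.4) and concavity, $v_j\ge v_i+\tilde x_i\cdot(\theta_j-\theta_i)$ for all $i,j$. Hence $\tilde x_i$ is a best choice of $\theta_i$ under the convex tariff
$$T(x)=\max_j(\theta_j\cdot x-v_j)+\min_jv_j .$$
We have $T(0)=0$, and $P=T-C$ satisfies $P\ge S(\theta_i,\cdot)-v_i$.

By Lemma 5.5, the classical tariff $C+\widehat P$ earns the markup $\widehat P(\tilde x_i)$ on taste $\theta_i$. By (5.4) and (2.3),
$$\widehat P(\tilde x_i)\ \ge\ \widehat{S(\theta_i,\cdot)}(\tilde x_i)-v_i\ \ge\ S(\theta_i,x_i)-\Lambda_i(\theta_i)-v_i\ \ge\ \pi_i .$$
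So $g$ is neutral.

**The quadratic cost.** Here $z(x)=\theta-x$, $r_k=\theta\cdot\mathbf e_k$ and $\mu=\frac12\theta_{\min}^2$. With $\rho=\sqrt{|\theta|^2-\theta_{\min}^2}$, the inequality $S(x)>\mu$ means $|x-\theta|<\rho$.

Let $p\in\mathbb R^d_-$ be nonzero. The supremum of $z(x)\cdot p$ over $Q\cap\{S>\mu\}$ is $\rho|p|$, because the ray from $\theta$ in the direction $-p$ stays in $Q$.

Any other point $x$ of $E$ has $x\cdot z(x)>0$ and $S(x)\le\mu$. Then $S<\mu$ on $[0,x)$, so $H(x)\le1$. This gives $x\le\theta$ coordinatewise, and hence $z(x)\cdot p\le0$. Thus $\sup_{x\in E}z(x)\cdot p=\rho|p|$. Given (ii), condition (iii) is therefore equivalent to (5.1). ∎

*Proof of Theorem 5.3.* First suppose that every $\Lambda_\nu$ is constant. By (2.1), $\int\varphi\,dg_\theta$ is then constant for every convex nondecreasing $\varphi$. Taking $\varphi(\alpha)=e^{\alpha\cdot y}$ with $y\in\mathbb R^m_+$, we see that the measures $g_\theta$ have the same Laplace transform, so they coincide.

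Conversely, if $g_\theta$ is constant, Lemma 2.2 shows that the pairs $(x_i,v_i)$ form a classical menu earning at least $\pi_i$ on each taste. So $g$ is neutral. It remains to show that neutrality makes each $\Lambda_\nu$ constant.

(a) Fix $k\ne l$ and $K>0$, and let $c_0=\pm K\mathbf e_k$. Let $x_0$ have all its coordinates equal to $\frac12$, except the $k$-th, which is $1$ for the plus sign and $0$ for the minus sign. Then $c_0\in\partial C(x_0)$, and
$$x_0,\quad x_0-\tfrac14\mathbf e_l,\quad0$$
is a descent at every $\theta\in\Omega$. Apply Corollary 3.2 with $e=\frac14\mathbf e_l$. As in the proof of Theorem 4.1, $\Lambda_\nu(\theta)/|\theta-c_0|$ is nonincreasing along the rays from $c_0$. Hence
$$\Lambda_\nu\big(\theta+s(\theta\mp K\mathbf e_k)\big)\le(1+s)\Lambda_\nu(\theta)$$
whenever $s>0$ and both points lie in $\Omega$. Take $s=r/K$ and let $K\to\infty$. We obtain $\Lambda_\nu(\theta\mp r\mathbf e_k)\le\Lambda_\nu(\theta)$ for both signs and all $k$, so $\Lambda_\nu$ is constant.

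(b) By Theorem 5.1, $\Lambda_\nu$ is concave and nonincreasing on each half-line parallel to a coordinate axis. Since it is nonnegative, it is constant on each of them, and hence constant. ∎

**Remark 5.6.** The same arguments describe the range of the classical problem under (RC) with $d\ge2$. Consider all finitely supported priors with an atom at $\theta$, and all goods that an optimal classical menu assigns to $\theta$. The closure of this set is $\overline{E(\theta)}$.

Indeed, Lemma 5.4 and the one-leaf trees of Section 3 produce a dense subset of $E(\theta)$. Conversely, apply Lemma 5.5 to the tariff $T$ built from an optimal menu. Optimality forces $\widehat S(x)=S(x)$ at the good $x$ assigned to $\theta$. If $x\notin E$, then (5.2) and (5.3) give $x=0$ or $S(x)=\mu$. In both cases $x\in\overline E$.

With quadratic cost, a type can therefore receive more than the efficient amount of every quality at once. The supremum of the size of such a distortion is exactly $\sqrt{|\theta|^2-\theta_{\min}^2}$. For earlier examples of upward distortion, see [2].

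## 6. Summary and conclusions

For linear utilities and the technologies (RC) and (MG), we have classified the weakly continuous conditional laws of aversion under which undesirable goods are useless for every prior. These laws matter only through the transport costs $\Lambda_\nu$, or through the Lorenz curves when there is a single undesirable quality.

With scalar tastes, the seller only needs to deter imitation from above, and one monotonicity condition decides the question. With multidimensional tastes, each of the three conditions of Theorem 5.1 corresponds to a further opportunity.

- A type can be imitated from two sides at once, which forces concavity.
- A type can be denied one quality while buying the others, which forces monotonicity.
- A type can be distorted upwards, which bounds the rate at which aversion may fall.

When the conditions fail, our results provide a smooth positive prior for which undesirable goods pay. They do not decide whether this happens for a prescribed prior, such as the uniform density on a square. That question depends on the bunching of the classical solution and is not settled here.

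## References

[1] M. Armstrong, Multiproduct nonlinear pricing, *Econometrica* 64 (1996).

[2] M. Armstrong, J.-C. Rochet, Multi-dimensional screening: a user's guide, *European Economic Review* 43 (1999).

[3] P. Briest, S. Chawla, R. Kleinberg, S. M. Weinberg, Pricing lotteries, *Journal of Economic Theory* 156 (2015).

[4] Y. Cai, N. Devanur, S. M. Weinberg, A duality-based unified approach to Bayesian mechanism design, *Proceedings of STOC* (2016).

[5] I. Ekeland, A. Galichon, M. Henry, Comonotonic measures of multivariate risks, *Mathematical Finance* 22 (2012).

[6] S. Gauthier, G. Laroque, On the value of randomization, *Journal of Economic Theory* 151 (2014).

[7] N. Haghpanah, J. Hartline, When is pure bundling optimal?, *Review of Economic Studies* 88 (2021).

[8] S. Hart, N. Nisan, Selling multiple correlated goods: revenue maximization and menu-size complexity, *Journal of Economic Theory* 183 (2019).

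[9] A. Lachapelle, F. Santambrogio, On the strategic use of risk and undesirable goods in multidimensional screening, *Journal of Mathematical Economics* 47 (2011); arXiv:1006.0310.

[10] K. Madarász, A. Prat, Sellers with misspecified models, *Review of Economic Studies* 84 (2017).

[11] J. Riley, R. Zeckhauser, Optimal selling strategies: when to haggle, when to hold firm, *Quarterly Journal of Economics* 98 (1983).

[12] J.-C. Rochet, P. Choné, Ironing, sweeping, and multidimensional screening, *Econometrica* 66 (1998).

[13] F. Santambrogio, *Optimal Transport for Applied Mathematicians*, Birkhäuser (2015).

[14] F. Yang, Costly multidimensional screening, *Review of Economic Studies* 93 (2026); arXiv:2109.00487.

[15] F. Yang, Screening frontiers, arXiv:2602.20087 (2026).
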